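\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,natbib,geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\OP}{\mathcal{O}_{\Prob}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\An}{\mathcal{A}_n}
\newcommand{\Jn}{\mathcal{J}_n}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem*{stmt}{Statement}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{A Second-Moment Proof of the Gaussian Approximation of the Small-Uniform Statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

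\begin{abstract}
We give an elementary proof of the theorem of Leung and Tam (2021) that their small-uniform statistic is close in probability to the normalized supremum of a Gaussian process. The original argument combines resolvent expansions, entropy bounds and a coupling theorem for empirical processes. Ours uses the Cauchy--Schwarz inequality and a variance calculation. With $k_n$ components and normalization $\beta_n$, we show that the statistic and its Gaussian counterpart are both of order at most $\sqrt{k_n}/\beta_n$, which is smaller than the stated error. The proof covers the standing assumptions of Leung and Tam, and their eigenvalue gap assumption can be relaxed to $k_n^2/n\to0$. A counterexample shows that it cannot be relaxed to $k_n/n\to0$.
\end{abstract}

\noindent{\bf Keywords and phrases:} Functional linear model, Gaussian supremum, principal component regression, small-uniform statistic.

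\bigskip

In the \emph{functional linear model}, the slope is commonly estimated by regression on the leading empirical principal components. \citet{cardot2007} studied this \emph{FPCA estimator} one direction at a time. \citet{leung2021} proposed to maximize its standardized error over a growing finite-dimensional set of directions, and called the normalized maximum the \emph{small-uniform statistic}. Their main result, Theorem~2.1, bounds its distance from a Gaussian supremum and gives a condition under which that distance vanishes.

We have two aims. The first is a short proof of this result, with a better rate, under the five standing assumptions of their paper. The second concerns the hypotheses. Their paper imposes all five assumptions by default, but its theorem lists only the first four, together with $k_n/n\to0$. Under this shorter list we still prove the existence and convergence assertions in full. We also prove the rate whenever $k_n^2/n\to0$, which includes every case in which the stated error is bounded, or even $\Oh(n^3)$. We do not prove the rate in all remaining cases, because in that generality it is false (Proposition~\ref{prop:counter}).

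We know of no other proof of the theorem besides that of \citet{leung2021}, which builds on \citet{cardot2007} and \citet{cck2014}. Our method is closest to work on the prediction error of principal component regression. The conditional variance identity we use is standard there; see \citet[Lemma~1]{wahl2018}. \citet{hucker2023} bound this variance for sub-Gaussian regressors by comparing population and empirical norms, and \citet{kim2026} obtain sharp bounds for independent sub-Gaussian scores. The idea that the tail of the spectrum pushes the empirical eigenvalues upward comes from \citet{bartlett2020} and \citet{hucker2023}. Those results do not apply under the present moment conditions, so we prove what we need directly. Bounding all standardized contrasts by one quadratic form goes back to \citet{scheffe1953}.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:stat} states the theorem and reduces it to two estimates. Section~\ref{sec:growth} discusses the growth of $k_n$, and Section~\ref{sec:end} concludes. Appendix~\ref{sec:proofs} proves the two estimates and then constructs the counterexample, which the proof of the theorem does not use.

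\section{Functional linear model}\label{sec:model}

Let $\mathscr H$ be a real, separable, infinite-dimensional Hilbert space, and let $\rho\in\mathscr H$. We observe $n$ independent copies $(Y_i,X_i)$ of
\[
Y=\inner{\rho}{X}+\varepsilon,\qquad \E[\varepsilon\mid X]=0,\qquad \E[\varepsilon^2\mid X]=\sigma_\varepsilon^2>0 .
\]
Write $(x\otimes y)h=\inner{x}{h}y$. The regressor $X$ is centered and square integrable. Its covariance operator $\Gamma=\E[X\otimes X]$ has simple eigenvalues $\lambda_1>\lambda_2>\dots>0$, which are summable, and orthonormal eigenvectors $e_j$. Thus $X=\sum_l\sqrt{\lambda_l}\,\xi_le_l$, where the scores $\xi_l$ are centered and uncorrelated with variance one. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\HS}$ is the Hilbert--Schmidt norm.

\subsection{Estimation and assumptions}

Put
\[
\Gamma_n=\frac1n\sum_{i=1}^nX_i\otimes X_i,\qquad
U_n=\frac1n\sum_{i=1}^n\varepsilon_iX_i,\qquad
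\Delta_n=\frac1n\sum_{i=1}^nY_iX_i=\Gamma_n\rho+U_n ,
\]
and let $(\hat\lambda_j,\hat e_j)$ be the eigenelements of $\Gamma_n$ in decreasing order. Let $\delta_j=\min_{l\ne j}|\lambda_j-\lambda_l|$. Given thresholds $0<c_n<\lambda_1$ tending to zero, the truncation parameter is
\[
k=k_n=\sup\{p:\lambda_p+\delta_p/2\ge c_n\},
\]
and it tends to infinity. The standing assumptions of \citet{leung2021}, in their numbering, are as follows.

\begin{assumption}\label{as:1}
$\ker\Gamma=\{0\}$ and $\sum_j\lambda_j^{-2}\inner{\E[XY]}{e_j}^2<\infty$.
\end{assumption}
\begin{assumption}\label{as:2}
$\sum_l|\inner{\rho}{e_l}|<\infty$, $\sup_l\E\xi_l^6<\infty$, and the sequence $(\lambda_j)$ is eventually convex.
\end{assumption}
\begin{assumption}\label{as:3}
The functions $f_n$ are positive and differentiable on $[c_n,\infty)$, decreasing on $[c_n,\lambda_1+\delta_1]$, and satisfy $\sup_{x\ge c_n}|xf_n(x)-1|=o(n^{-1/2})$.
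\end{assumption}
\begin{assumption}\label{as:4}
The numbers $a_n>0$ satisfy $a_n\sqrt{k_n\log k_n}\to0$.
\end{assumption}
\begin{assumption}\label{as:5}
$(\lambda_{k_n}-\lambda_{k_n+1})^{-1}=\Oh(\sqrt n)$.
\end{assumption}

Let $\An$ be the event that $|\hat\lambda_j-\lambda_j|<\delta_j/4$ for all $j\le k$. In spectral form, the operators defined in equations (23) and (29) of \citet{leung2021} are
\[
\Gamma^\dagger=\sum_{j\le k}f_n(\lambda_j)\,e_j\otimes e_j,\quad
\Gamma_n^\dagger=\ind_{\An}\sum_{j\le k}f_n(\hat\lambda_j)\,\hat e_j\otimes\hat e_j,\quad
\hat\Pi_{k}=\ind_{\An}\sum_{j\le k}\hat e_j\otimes\hat e_j .
\]
The FPCA estimator is $\hat\rho=\Gamma_n^\dagger\Delta_n$.

For $j=k$ these formulas may evaluate $f_n$ between $c_n/2$ and $c_n$. Leung and Tam extend $f_n$ to the discs of radius $\delta_j/2$ about $\lambda_j$, $j\le k$, and apply Assumption~\ref{as:3} to the extension. We adopt the same convention, so that Assumption~\ref{as:3} includes\footnote{Condition \eqref{eq:eta} is automatic if $c_n\le\lambda_k-\delta_k/4$. It also holds for both of their formulas for $f_n$, namely $1/x$ and $1/(x+\alpha_n)$ with $\alpha_n\sqrt n/c_n\to0$. Some such convention is needed: if $f_n(\lambda_k)$ were set to zero, the denominator $t_n(e_k)$ in Definition~\ref{def:W} would equal $a_n$, which may be arbitrarily small.}
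\begin{equation}\label{eq:eta}
\eta_n:=\max_{j\le k}\ \sup_{|x-\lambda_j|\le\delta_j/4}|xf_n(x)-1|=o(n^{-1/2}).
\end{equation}
Beyond $\ker\Gamma=\{0\}$ and $a_n>0$, our proof takes only two things from Assumptions~\ref{as:1}--\ref{as:4}: the bound \eqref{eq:eta}, and $\kappa:=\sup_l\E\xi_l^4<\infty$.

\section{The small-uniform statistic}\label{sec:stat}

\begin{defn}[\citealp{leung2021}]\label{def:W}
Let $\Jn$ be the closed unit ball of $\mathrm{span}\{e_1,\dots,e_k\}$, let $t_n(h)=\|\Gamma^{1/2}\Gamma^\dagger h\|+a_n$, and let $0<\beta_n\to\infty$. The \emph{small-uniform statistic} is $W_n=Z_n/\beta_n$, where
\[
Z_n=\frac{\sqrt n}{\sigma_\varepsilon}\sup_{h\in\Jn}\frac{\inner{\hat\rho-\hat\Pi_k\rho}{h}}{t_n(h)} .
\]
\end{defn}

Taking $h=0$ shows that $Z_n\ge0$. The result under discussion has three conclusions.

\begin{stmt}[\citealp{leung2021}, conclusions of Theorem 2.1]
\leavevmode
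\begin{enumerate}
\item[(i)] For large $n$ there is a centered Gaussian process $G_{P,n}$ in $\ell^\infty(\Jn)$ with
\[
\E[G_{P,n}(h_1)G_{P,n}(h_2)]=\frac{\inner{\Gamma^{1/2}\Gamma^\dagger h_1}{\Gamma^{1/2}\Gamma^\dagger h_2}}{t_n(h_1)\,t_n(h_2)} .
\]
\item[(ii)] With $\widetilde Z_n=\sup_{h\in\Jn}G_{P,n}(h)$ and $\widetilde W_n=\widetilde Z_n/\beta_n$, we have $|W_n-\widetilde W_n|=\OP(r_n)$, where
\[
r_n=\frac{k_n^{11/2}(\log k_n)^{3/2}}{\beta_n}+\frac{k_n^{13/2}(\log k_n)^{9/2}\log n}{n^{1/6}} .
\]
\item[(iii)] If $k_n^{13/2}(\log k_n)^{9/2}(\log n)/\min\{\beta_n,n^{1/6}\}\to0$, then $|W_n-\widetilde W_n|\to0$ in probability.
\end{enumerate}
\end{stmt}

\subsection{Main result}

The process in (i) is driven by only $k$ normal variables, so its supremum is $\OP(\sqrt k)$. This is far below the error that (ii) allows before division by $\beta_n$. It is therefore enough to bound the size of $Z_n$.

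\begin{thm}\label{thm:main}
Under Assumptions~\ref{as:1}--\ref{as:4}, conclusions (i) and (iii) hold. If in addition Assumption~\ref{as:5} holds, or if $k_n^2/n\to0$, then
\begin{equation}\label{eq:main}
|W_n-\widetilde W_n|\le W_n+\widetilde W_n=\OP\bigl(\sqrt{k_n}/\beta_n\bigr),
\end{equation}
and in particular (ii) holds.
\end{thm}

\begin{proof}
Let $g=\sum_{j\le k}g_je_j$, where the $g_j$ are independent standard normal variables, and set
\[
G_{P,n}(h)=\inner{g}{\Gamma^{1/2}\Gamma^\dagger h}/t_n(h).
\]
This centered Gaussian process has the covariance in (i), and its paths are continuous and bounded by $\|g\|$. This proves (i). Since $G_{P,n}(0)=0$ and $\E\|g\|^2=k$,
\begin{equation}\label{eq:gauss}
0\le\widetilde Z_n\le\|g\|=\OP(\sqrt k).
\end{equation}

To treat $Z_n$, let $\Pi$ be the orthogonal projection onto $\mathrm{span}\{e_1,\dots,e_k\}$ and define
\[
R=\sum_{l\le k}\lambda_l^{1/2}e_l\otimes e_l,\qquad
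L=\sum_{l\le k}\lambda_l^{-1/2}e_l\otimes e_l,\qquad
Q_n=\ind_{\An}\sum_{j\le k}\frac{\|R\hat e_j\|^2}{\hat\lambda_j},
\]
so that $LR=RL=\Pi$. Appendix~\ref{sec:proofs} proves two estimates.

\smallskip
\emph{Step I: Reduction to a variance.} $Z_n=\OP(\sqrt{1+Q_n})$ (Lemma~\ref{lem:reduce}).

\smallskip
\emph{Step II: Size of the variance.} $Q_n=\OP(k)$, both under Assumption~\ref{as:5} (Lemma~\ref{lem:gap}) and when $k^2/n\to0$ (Lemma~\ref{lem:nogap}).

\smallskip
Together with \eqref{eq:gauss} these give \eqref{eq:main}, and hence (ii). The hypothesis of (iii) forces both $k^2/n\to0$ and $\sqrt k/\beta_n\to0$. So (iii) follows from \eqref{eq:main} without Assumption~\ref{as:5}.
\end{proof}

\begin{rem}[No coupling is needed]\label{rem:coupling}
By \eqref{eq:gauss}, conclusion (ii) is equivalent to $W_n=\OP(r_n)$, whatever the joint law of $G_{P,n}$ and the data. Nothing in the statement is lost by bounding the two variables separately. Multiplying \eqref{eq:main} by $\beta_n$ also gives the unnormalized bound in Theorem~A.11 of \citet{leung2021}.
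\end{rem}

\begin{rem}[The event $\An$]
The factor $\ind_{\An}$ is part of the original definition, but our argument does not depend on it. The proof of Lemma~\ref{lem:nogap} never uses $\An$, and it shows that $\Prob(\hat\lambda_k\ge\lambda_k/2)\to1$. Step~I works equally well on that event. Hence, for $k^2/n\to0$, the bound \eqref{eq:main} also holds with the indicators deleted, provided the estimate in \eqref{eq:eta} holds uniformly over $x\ge\lambda_k/2$.
\end{rem}

\section{Growth of the truncation parameter}\label{sec:growth}

The condition $k_n^2/n\to0$ is weaker than Assumption~\ref{as:5}. Indeed, that assumption gives $1/\lambda_k=\Oh(\sqrt n)$, while $k\lambda_k\to0$ because the eigenvalues are decreasing and summable. The condition also holds whenever $r_n=\Oh(n^3)$, since then $k_n=\Oh(n^{19/39})$.

With no restriction on $k_n$, Lemmas~\ref{lem:reduce} and~\ref{lem:gap} still give
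\[
Z_n^2=\OP\Bigl(k+\frac{k}{\sqrt n\,\lambda_k}\Bigr).
\]
So (ii) holds for every truncation sequence if, for example, $\inf_jj^{10}\lambda_j>0$, as is the case for Brownian motion. For general eigenvalues a restriction is necessary.

\begin{prop}\label{prop:counter}
There is a model satisfying Assumptions~\ref{as:1}--\ref{as:4}, with $k_n=\Oh(n^{3/4})$, in which
\[
\Prob\bigl(Z_n>\exp(n^{1/12}/3)\bigr)>1/4\qquad\text{for infinitely many }n .
\]
\end{prop}

Take $\beta_n=\log n$ in this model. Then $\beta_nr_n$ grows at most polynomially and $\widetilde Z_n=\OP(\sqrt n)$. Thus (ii) fails, although $k_n/n\to0$.

\section{Concluding remarks}\label{sec:end}

The approximation theorem for the small-uniform statistic follows from a second-moment bound on the FPCA estimator. By Remark~\ref{rem:coupling}, it is a statement about orders of magnitude. Neither the original rate nor \eqref{eq:main} shows by itself that quantiles of $\widetilde W_n$ give a test of the correct asymptotic level. That would require an error that is small relative to the fluctuations of $\widetilde W_n$, which is a different assertion from the one considered here.

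\appendix
\section{Proofs}\label{sec:proofs}

\begin{rem}[Comparison with the original argument]
\citet{leung2021} replace $\Gamma_n^\dagger$ by $\Gamma^\dagger$ through resolvent expansions, and then couple the linearized supremum with a Gaussian one. We do neither, and we use none of their lemmas. In particular, we avoid the estimate $1/\lambda_j=\Oh(j\log j)$ in the proof of their Lemma~A.4, which no summable sequence satisfies.
\end{rem}

\subsection{Step I}

Since $\delta_k<\lambda_k$, on $\An$ we have
\begin{equation}\label{eq:lower}
\hat\lambda_j\ge\hat\lambda_k\ge\tfrac34\lambda_k\qquad(j\le k).
\end{equation}
In particular $Q_n$ is finite.

\begin{lem}\label{lem:reduce}
There is a constant $C$ such that $\E[Z_n^2/(1+Q_n)]\le C$ for all large $n$.
\end{lem}

\begin{proof}
Take $n$ so large that $\eta_n\le1/2$, and put $w=\hat\rho-\hat\Pi_k\rho$. Let $h\in\Jn$. By \eqref{eq:eta} we have $\sqrt{\lambda_j}f_n(\lambda_j)\ge\frac12\lambda_j^{-1/2}$ for $j\le k$, so $t_n(h)\ge\frac12\|Lh\|$. Also $\inner{w}{h}=\inner{Rw}{Lh}\le\|Rw\|\,\|Lh\|$. Hence
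\[
0\le Z_n\le2\sqrt n\,\|Rw\|/\sigma_\varepsilon .
\]
Off $\An$ we have $w=0$. On $\An$, the identity $\Delta_n=\Gamma_n\rho+U_n$ gives
\[
w=\sum_{j\le k}\bigl(\hat\lambda_jf_n(\hat\lambda_j)-1\bigr)\inner{\rho}{\hat e_j}\hat e_j+\sum_{j\le k}f_n(\hat\lambda_j)\inner{U_n}{\hat e_j}\hat e_j .
\]
Condition on $\mathbf X=(X_1,\dots,X_n)$, which determines $\An$ and $Q_n$. The first sum is then fixed and has norm at most $\eta_n\|\rho\|$. The variables $\inner{U_n}{\hat e_j}$ are centered, with covariances $\sigma_\varepsilon^2\inner{\Gamma_n\hat e_j}{\hat e_l}/n=\sigma_\varepsilon^2\hat\lambda_j\ind_{j=l}/n$. As $\|R\|^2=\lambda_1$ and $\hat\lambda_jf_n(\hat\lambda_j)^2\le(1+\eta_n)^2/\hat\lambda_j$, we obtain
\[
\E[Z_n^2\mid\mathbf X]\le4n\eta_n^2\lambda_1\|\rho\|^2/\sigma_\varepsilon^2+4(1+\eta_n)^2Q_n .
\]
By \eqref{eq:eta} this is at most $C(1+Q_n)$. Divide by $1+Q_n$ and take expectations.
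\end{proof}

\subsection{Step II}

The entry $\inner{(\Gamma_n-\Gamma)e_l}{e_m}$ is a centered average of $n$ independent copies of $\sqrt{\lambda_l\lambda_m}\,\xi_l\xi_m$. Since $\E[\xi_l^2\xi_m^2]\le\kappa$, we have the familiar bound
\begin{equation}\label{eq:entry}
\E\inner{(\Gamma_n-\Gamma)e_l}{e_m}^2\le\kappa\lambda_l\lambda_m/n .
\end{equation}

\begin{lem}\label{lem:gap}
For any truncation sequence, $Q_n=\OP\bigl(k+k/(\sqrt n\,\lambda_k)\bigr)$. Under Assumption~\ref{as:5}, $Q_n=\OP(k)$.
\end{lem}

\begin{proof}
We have $\|R\hat e_j\|^2\le\inner{\Gamma\hat e_j}{\hat e_j}\le\hat\lambda_j+\|\Gamma_n-\Gamma\|$. So by \eqref{eq:lower},
\[
Q_n\le k\Bigl(1+\frac{4\|\Gamma_n-\Gamma\|}{3\lambda_k}\Bigr).
\]
Summing \eqref{eq:entry} gives $\E\|\Gamma_n-\Gamma\|_{\HS}^2\le\kappa(\tr\Gamma)^2/n$, which proves the first claim. Assumption~\ref{as:5} implies $1/\lambda_k=\Oh(\sqrt n)$, which proves the second.
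\end{proof}

Conclusions (i)--(iii) are now proved under the five standing assumptions. The next lemma serves only to remove Assumption~\ref{as:5}.

\begin{lem}\label{lem:nogap}
If $k^2/n\to0$, then $Q_n=\OP(k)$.
\end{lem}

\begin{proof}
Let $\Pi^\perp=I-\Pi$ and $\tau=\sum_{l>k}\lambda_l$, and consider the blocks
\[
S=L\Gamma_nL,\qquad B=L\Gamma_n\Pi^\perp,\qquad T=\Pi^\perp\Gamma_n\Pi^\perp .
\]
Their means are $\Pi$, $0$ and $\Gamma\Pi^\perp$. Applying \eqref{eq:entry} entry by entry gives
\begin{align*}
\E\|S-\Pi\|_{\HS}^2&\le\kappa k^2/n, & \E\|B\|_{\HS}^2&\le\kappa k\tau/n,\\
\E\|T-\Gamma\Pi^\perp\|_{\HS}^2&\le\kappa\tau^2/n, & \E|\tr T-\tau|&\le\tau\sqrt{\kappa/n}.
\end{align*}
By Markov's inequality, outside an event of probability $\Oh(k^2/n)$,
\[
\|S-\Pi\|\le\tfrac12,\qquad\|T\|\le\lambda_k+\frac{\tau}{4k},\qquad\tr T\ge\tfrac34\tau .
\]
Assume these three inequalities, and that $k\le n$.

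We first bound $\hat\lambda_k$ from below. For $h$ in the range of $\Pi$ we have $\inner{\Gamma_nh}{h}=\inner{SRh}{Rh}\ge\frac12\lambda_k\|h\|^2$. The min--max principle gives $\hat\lambda_k\ge\lambda_k/2$. By the same principle, the $j$th eigenvalue of the compression $T$ is at most $\hat\lambda_j$. Since $T$ has rank at most $n$,
\[
\tfrac34\tau\le\tr T\le k\|T\|+n\hat\lambda_k\le\tfrac14\tau+(2k+n)\hat\lambda_k .
\]
Hence $\hat\lambda_k\ge\tau/(6n)$.

Next, $SR=L\Gamma_n\Pi=L\Gamma_n-B$. Applying this identity to $\hat e_j$ gives
\[
\tfrac12\|R\hat e_j\|\le\|SR\hat e_j\|\le\hat\lambda_j\|L\hat e_j\|+\|B\hat e_j\| .
\]
Square, divide by $\hat\lambda_j$, and sum over $j\le k$. Since $\sum_{j\ge1}\hat\lambda_j\|L\hat e_j\|^2=\tr S$,
\[
\sum_{j\le k}\frac{\|R\hat e_j\|^2}{\hat\lambda_j}\le8\tr S+\frac{8\|B\|_{\HS}^2}{\hat\lambda_k}\le8\tr S+\frac{48n}{\tau}\|B\|_{\HS}^2 .
\]
The right side is nonnegative and has expectation at most $(8+48\kappa)k$, so $Q_n=\OP(k)$.
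\end{proof}

The proof of Theorem~\ref{thm:main} is complete.

\subsection{The counterexample}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
We arrange that almost all the variance of one combination of scores comes from a rare event, which the sample often misses.

Take $\rho=0$, $f_n(x)=1/x$, and $\varepsilon\sim\mathcal N(0,1)$ independent of $X$. Start from $\xi_1\sim\mathcal N(0,1)$ and $\lambda_1=1$. We append independent blocks of scores in stages, always keeping $\lambda_{j+1}\le\lambda_j/4$. The eigenvalues are then convex and summable, and $\delta_j\ge3\lambda_j/4$. Suppose that $m$ scores and eigenvalues have been fixed. For a large integer $N$, put
\[
n=N^{12},\qquad b=N^9,\qquad k=m+b,\qquad q=1-N^{-8}.
\]

\emph{The new scores.} Define $v\in\mathbb R^b$ by $v_j=\sqrt{(1-q)q^{j-1}}$, and let $\Sigma=I-vv^\top$. The leading principal minors of $\Sigma$ are $q,q^2,\dots,q^b$, and $\Sigma v=q^bv$ with $q^b\le e^{-N}$. Let the next $b$ scores be $\gamma+\zeta v$. Here $\gamma\sim\mathcal N(0,\Sigma)$, and independently $\zeta$ takes each of the values $\pm\sqrt n$ with probability $1/(2n)$ and is zero otherwise. The block is centered with identity covariance. Its sixth moments are bounded by an absolute constant, because $\E(\zeta v_j)^6\le n^2(1-q)^3=1$.

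Let $\mathcal E$ be the event that all $n$ sampled copies of $\zeta$ vanish, so that $\Prob(\mathcal E)\to1/e$ as $N\to\infty$. Let $\Xi$ be the $n\times k$ matrix of sampled scores, which has rank $k$ almost surely. Put $S=\Xi^\top\Xi/n$ and $u=\Xi^\top(\varepsilon_i)_{i\le n}/\sqrt n$. Write $S_j$ for the leading $j\times j$ block of $S$, and $d_j=\det S_j/\det S_{j-1}$. Let $\mu_1\ge\dots\ge\mu_m$ be the eigenvalues of the empirical covariance of the first $m$ coordinates of $X$. We claim that, given $\mathcal E$, with probability tending to one,
\begin{equation}\label{eq:three}
\max_{j\le m}|\mu_j/\lambda_j-1|<\tfrac18,\qquad\max_{m<j\le k}|d_j-1|<\tfrac18,\qquad\|S^{-1}u\|>e^{N/3}.
\end{equation}
The first inequality follows from the law of large numbers, since $m$ is fixed.

For the second, $nd_j$ is the squared distance from the $j$th column of $\Xi$ to the span of the earlier columns. Given $\mathcal E$, that column is a linear combination of the earlier ones plus an independent $\mathcal N(0,qI_n)$ vector. So $nd_j\sim q\chi^2_{n-j+1}$. Chebyshev's inequality and a union bound give failure probability $\Oh(k/n)$.

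For the third, let $s$ be the smallest eigenvalue of $S$. Testing $S$ on the unit vector $(0,v)/\|v\|$ gives $\E[s\mid\mathcal E]\le e^{-N}$. Given $\Xi$, the vector $S^{-1}u$ has law $\mathcal N(0,S^{-1})$, so its component along some unit vector is $\mathcal N(0,1/s)$. The claim follows from Markov's inequality for $s$.

Fix $N$, larger than at the previous stage and with $b\ge m$, so that \eqref{eq:three} has unconditional probability greater than $1/4$.

\emph{The new eigenvalues.} Put $\lambda_{m+j}=\theta^j\lambda_m$ for $1\le j\le b$, where $0<\theta\le1/4$. For the moment replace $X$ by $\Pi X$, so that $\Gamma_n=RSR$ on $\mathbb R^k$. Let $\theta\downarrow0$ with the sampled scores fixed. Then $\hat\lambda_j\to\mu_j$ for $j\le m$.

For $m\le j\le k$, the product $\hat\lambda_1\cdots\hat\lambda_j$ is the operator norm of the matrix of all $j\times j$ minors of $RSR$. For index sets $J,J'$ of size $j$, the corresponding minor is
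\[
\Bigl(\prod_{l\in J}\lambda_l\prod_{l\in J'}\lambda_l\Bigr)^{1/2}\det S_{J,J'} .
\]
After division by $\lambda_1\cdots\lambda_j$, this tends to zero unless $J=J'=\{1,\dots,j\}$. Hence $\prod_{l\le j}(\hat\lambda_l/\lambda_l)\to\det S_j$, and so $\hat\lambda_j/\lambda_j\to d_j$ for $m<j\le k$.

On the event \eqref{eq:three}, we therefore have $\max_{j\le k}|\hat\lambda_j/\lambda_j-1|<1/8$ for all small $\theta$, and this implies $\An$. In that case $\sqrt nR\hat\rho=S^{-1}u$ and $t_n(h)=\|Lh\|+a_n$, so $Z_n\uparrow\|S^{-1}u\|$ as $a_n\downarrow0$. By Fatou's lemma we can fix $\theta$, as small as we wish, and then $a_n\le1/k$, so that
\begin{equation}\label{eq:open}
\max_{j\le k}|\hat\lambda_j/\lambda_j-1|<\tfrac18,\qquad\hat\lambda_{k+1}<\lambda_k/2,\qquad Z_n>e^{N/3}
\end{equation}
holds with probability greater than $1/4$.

\emph{Restoring the later coordinates.} The first two inequalities in \eqref{eq:open} imply $\An$ and separate $\hat\lambda_k$ from $\hat\lambda_{k+1}$. Where they hold, $Z_n$ is a continuous function of the sample. Thus \eqref{eq:open} defines an open set of samples, and this set does not depend on the later eigenvalues. Whatever the later scores are, $\E\|X-\Pi X\|^2\le\frac43\lambda_{k+1}$. So \eqref{eq:open} still has probability greater than $1/4$ for $X$ itself, provided $\lambda_{k+1}$ is small enough. We ensure this when choosing $\theta$ at the next stage.

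Finally put $c_n=\lambda_k/2$, which gives $k_n=k$. Keep $c_n$ and $a_n$ constant until the sample size of the next stage. Then Assumptions~\ref{as:1}--\ref{as:4} hold with $\eta_n=0$, and $k_n\le2n^{3/4}$ for all large $n$. Since $N=n^{1/12}$ at each stage, the proposition follows.
\end{proof}

\begin{thebibliography}{8}

\bibitem[Bartlett et~al.(2020)]{bartlett2020}
\textsc{Bartlett, P.~L., P.~M. Long, G.~Lugosi, and A.~Tsigler} (2020): ``Benign overfitting in linear regression,'' \emph{Proceedings of the National Academy of Sciences}, 117, 30063--30070.

\bibitem[Cardot et~al.(2007)]{cardot2007}
\textsc{Cardot, H., A.~Mas, and P.~Sarda} (2007): ``CLT in functional linear regression models,'' \emph{Probability Theory and Related Fields}, 138, 325--361.

\bibitem[Chernozhukov et~al.(2014)]{cck2014}
\textsc{Chernozhukov, V., D.~Chetverikov, and K.~Kato} (2014): ``Gaussian approximation of suprema of empirical processes,'' \emph{The Annals of Statistics}, 42, 1564--1597.

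\bibitem[Hucker and Wahl(2023)]{hucker2023}
\textsc{Hucker, L. and M.~Wahl} (2023): ``A note on the prediction error of principal component regression in high dimensions,'' arXiv:2212.04959.

\bibitem[Kim et~al.(2026)]{kim2026}
\textsc{Kim, J., H.~Fu, P.~Bartlett, J.~D. Lee, and J.~Wu} (2026): ``Principal component regression dominates all monotone spectral filters for linear regression,'' arXiv:2609.39440.

\bibitem[Leung and Tam(2021)]{leung2021}
\textsc{Leung, R. C.~W. and Y.-M. Tam} (2021): ``A small-uniform statistic for the inference of functional linear regressions,'' arXiv:2102.10724.

\bibitem[Scheff\'e(1953)]{scheffe1953}
\textsc{Scheff\'e, H.} (1953): ``A method for judging all contrasts in the analysis of variance,'' \emph{Biometrika}, 40, 87--104.

\bibitem[Wahl(2018)]{wahl2018}
\textsc{Wahl, M.} (2018): ``A note on the prediction error of principal component regression,'' arXiv:1811.02998.

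\end{thebibliography}

\end{document}
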